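# Capacity of the Schrödinger channel with a random potential: the long-distance limit set by cross-phase modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-distance capacity of the random Schrödinger model of cross-phase modulation. The potential is Gaussian, white along the fiber and band-limited in time, with correlations decaying at least as $t^{-2}$. The input is band-limited and has bounded second and fourth moments. At fixed additive noise, a fiber of length $L$ has capacity $(1+o(1))(\log L)^{3/2}/(3\pi\tau_L)$, where $\tau_L\propto L^{3/2}$ is an explicit timing jitter. Confining the receiver to a fixed band costs a factor $2\sqrt2$. If the noise grows in proportion to $L$, the unfiltered capacity decays as $L^{-5/2}$, again with an explicit constant. The upper bounds hold for arbitrary coherent detection. They are attained by intensity modulation and direct detection, after compensation of half of the dispersion.

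## I. INTRODUCTION

### A. General

Most estimates of the capacity of a non-linear fiber are lower bounds. They give the rate of a particular modulation and receiver, and leave open whether a better scheme could recover the information that appears to be lost [1]. An upper bound must show that the medium randomizes the *entire* received waveform. This requires a lower bound on an entropy, which a few correlation functions of the output do not normally provide.

Mitra and Stark [2] modeled cross-phase modulation (XPM) by a Schrödinger equation with a random potential. Their lower bound on its capacity decays exponentially with length. Green, Littlewood, Mitra and Wegener [3] calculated the two-particle Green's function of this model and found a timing variance proportional to $L^3$. A Gaussian fit to the intensity statistics then led them to an effective bandwidth proportional to $L^{-3/2}$. This estimate is neither an upper nor a lower bound. They also asked whether capacity can be expressed through Green's functions.

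The known converses do not decide between these behaviors. The bound $\log(1+\mathrm{SNR})$, proved for the non-linear fiber in [4], does not see XPM. The bound of [5] applies after the potential has been replaced by a lumped random phase, and those of [6] concern dispersion-free fiber. Gaussian limits of speckle [7, 8] concern finitely many observation points, and do not control entropy per unit time. To our knowledge, it was not previously proved that the capacity of this channel even tends to zero, at fixed noise and with an unfiltered receiver.

### B. Results and their physical origin

Under a fourth-moment constraint on the input, we find the exact leading term of the capacity. The exponent $3/2$ of [3] is correct, even for coherent communication, and is accompanied by a factor $(\log L)^{3/2}$.

The reason is as follows. Scattering broadens the spectrum to a width of order $L^{1/2}$, and dispersion turns this into a jitter $\tau_L\propto L^{3/2}$. What survives is the energy received in windows of duration $\tau_L$. Such a window holds signal energy of order $L^{3/2}$ in about $L^2$ modes, whose noise energy fluctuates by an amount of order $L$. An intensity modulation of frequency $k$ therefore has a signal-to-noise ratio of order $Le^{-k^2\tau_L^2}$, and
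$$\frac12\int\frac{dk}{2\pi}\log\big(1+Le^{-k^2\tau_L^2}\big)\sim\frac{(\log L)^{3/2}}{3\pi\tau_L}.$$

The difficulty is to prove that nothing comparable is hidden in the speckle. To do so, we reveal to the receiver almost all of the potential in the last part of the fiber. The output becomes a martingale, driven by the weak remainder over a long distance. Its quadratic variation averages out, and we show that this forces the entropy to be nearly Gaussian. Only four-particle Green's functions are needed, and we bound them without assuming weak scattering.

## II. THE MODEL

The field $x_z(t)$ obeys
$$i\partial_zx=\beta\partial_t^2x+V(z,t)x,\qquad \mathbb E\,V(z,t)V(z',t')=\eta\,\delta(z-z')R(t-t'),\tag{1}$$
where $\beta\ne0$, $\eta>0$ and $V$ is centered and Gaussian. We use the Stratonovich interpretation, so the propagator $U_{z,z'}$ is unitary [9]. We assume that
$$R(t)=\int S(q)e^{iqt}dq,\qquad |R(t)|\le C(1+t^2)^{-1},$$
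where $S$ is an even probability density of compact support. Put $\sigma^2=\int q^2S\,dq$. These assumptions include the triangular spectrum of the intensity of a flat-band Gaussian signal. They exclude the rectangular idealization used in [3]. There are no in-line filters, and any dispersion compensation takes place at the receiver.

The output is
$$Y=\Pi x_L+\xi .\tag{2}$$
Here $\xi$ is circular white noise of spectral density $N$, and $\Pi$ projects onto frequencies $|\omega|\le\Omega$. The case $\Omega=\infty$ is the unfiltered receiver. By unitarity, white amplifier noise distributed uniformly along the fiber corresponds to $N=N_0L$.

An input of duration $T$ is a random function $x_0=X$, independent of $V$ and $\xi$, with spectrum in $|\omega|\le\pi\Delta$ and
$$\mathbb E\int|X|^2\le PT,\qquad \mathbb E\int|X|^4\le QT,\qquad \mathbb E\int_{t\notin[0,T]}|X|^4\le\sqrt T.\tag{3}$$
The fourth moment limits the XPM that the user inflicts upon others. Such constraints are also familiar from fading channels [10]. The capacity $\mathcal C$, in nats per unit time, denotes the upper or the lower limit of $T^{-1}\sup I(X;Y)$ as $T\to\infty$. Our results hold for both. The parameters $R,\beta,\eta,\Delta,P,Q$ are fixed, and $L\to\infty$.

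**Theorem 1.** *Let $N>0$ be fixed, and let $\Omega=\Omega(L)\in[\Omega_0,\infty]$ for some $\Omega_0>0$. Then*
$$\mathcal C=(1+o(1))\frac{(\log\Sigma)^{3/2}}{3\pi\tau_L},\qquad \tau_L^2=\frac{\beta^2\eta\sigma^2L^3}{3},\qquad \Sigma=\sqrt L\,\min(\Omega,\sqrt L).\tag{4}$$

The choice of units in $\Sigma$ does not affect the leading term.

**Theorem 2.** *Let $N=N_0L$ with $N_0>0$ fixed, and let $\Omega=\infty$. Then*
$$\mathcal C=(1+o(1))\,\frac{Q}{2N_0^2\sigma}\sqrt{\frac\pi\eta}\;L^{-5/2}.\tag{5}$$

After rescaling, and complex conjugation if necessary, we take $\eta=1$ and $\beta=-1/2$. Then $\tau_L^2=\sigma^2L^3/12$. Constants $C,c>0$ may depend on the fixed parameters and on a number $\epsilon$ introduced below, but never on $L$, $T$ or the input. We write
$$r(s)=\frac1{1+s^2},\qquad \lambda(s)=2(1-R(s)),\qquad \mu(k,s)=\min(k^2+s^2,1).$$
Both $\lambda(s)$ and $\sigma^2+R''(s)=\int q^2(1-\cos qs)S\,dq$ are comparable to $\min(s^2,1)$. Since $R$ is band-limited, each of its derivatives is $O(r)$. Unmarked norms are $L^2$ or Hilbert–Schmidt norms.

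## III. INPUT–OUTPUT STATISTICS

In this section and the next, the input $x$ is deterministic and band-limited, and $m=\int|x|^4$. Write $V\,dz=\sum_a\phi_a(t)\,dB_a$, with independent Brownian motions $B_a$ and $\sum_a\phi_a(t)\phi_a(t')=R(t-t')$.

The ambiguity function of an operator with kernel $F$ is
$$\chi_F(k,s)=\int e^{-ikt}F(t+\tfrac s2,t-\tfrac s2)\,dt,\qquad \|F\|^2=\frac1{2\pi}\iint|\chi_F|^2.\tag{6}$$
We abbreviate $\chi_{xx^*}$ to $\chi_x$. By Itô's formula, the mean of $\chi_{x_z}$ evolves under $-k\partial_s-\lambda/2$. Hence
$$\mathbb E\chi_{x_z}(k,s+\tfrac{kz}2)=\chi_x(k,s-\tfrac{kz}2)\,\mathcal G_z(k,s),\qquad \mathcal G_z=\exp\Big[-\frac12\int_{-z/2}^{z/2}\lambda(s+k\zeta)\,d\zeta\Big].\tag{7}$$
This is the two-particle Green's function. Equivalently, $\mathbb E\,x_zx_z^*$ results from free propagation interrupted, at unit rate, by frequency shifts of law $S$. We have
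$$e^{-\sigma^2(zs^2+k^2z^3/12)/2}\le\mathcal G_z\le e^{-cz\min(s^2+k^2z^2,1)}.\tag{8}$$
The upper bound holds because $|s+k\zeta|\ge c(|s|+|k|z)$ on a fixed fraction of the interval. For bounded $k$, the mean value theorem also gives
$$|\mathcal G_z-e^{-z}|\le C(1+z)^3\,r(s)\max(\mathcal G_z,e^{-z}).\tag{9}$$

The quartic statistics are contained in $p_z=\mathbb E|\chi_{x_z}|^2$. The noise multiplies the integrand in (6) by $\phi_a(t+s/2)-\phi_a(t-s/2)$, so Itô's formula yields
$$\partial_zp=(-k\partial_s+\mathcal J-\lambda)p,\qquad \mathcal Jp=\int2(1-\cos qs)S(q)\,p(k+q,s)\,dq.\tag{10}$$
Thus $p_z$ is the density of a classical Markov process, in which $\dot s=k$ and $k$ makes bounded symmetric jumps at rate $\lambda(s)$. An analogous representation is used for random quantum circuits [11].

Let $\check f(s,u)=(2\pi)^{-1}\int e^{iku}f(k,s)\,dk$ and $\Gamma_z=\check p_z$. If $\Psi_z=x_z\otimes x_z$ is written in mean and relative times, then
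$$\Gamma_z(s,u)=\mathbb E\int\Psi_z(t;s+u)\,\overline{\Psi_z(t;s-u)}\,dt.\tag{11}$$
This function is symmetric in $s$ and $u$. Equation (10) becomes the usual fourth-moment equation [7],
$$\partial_z\Gamma=(i\partial_s\partial_u-D)\Gamma,\qquad D=2-2R(s)-2R(u)+R(s+u)+R(s-u).\tag{12}$$
Here $D=2\int(1-\cos qs)(1-\cos qu)S\,dq\ge0$. Continuity and the decay of $R$ show that $D\ge c$ when $|s|,|u|\ge1$.

We need two elementary bounds. First, $\chi_x$ is supported in a bounded range of $k$. Plancherel's theorem and Bernstein's inequality give $\int|\partial_s^j\chi_x|^2dk\le C_jm$. By the Sobolev inequality on an interval,
$$\int\sup_{|y|\le b}\big(|\chi_x|^2+|\partial_s\chi_x|^2\big)(k,s+y)\,dk\le C(1+b)m.\tag{13}$$
Second, let $f$ be obtained from $p_0$ by running, for a distance at most $L$, any process with $\dot s=k$ and bounded jumps of $k$ at bounded rate. One additional jump is allowed. Then
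$$\iint r(s)(1+|k|)f\le CmL^5.\tag{14}$$
Indeed, a path with $j$ jumps has $|k|\le C(1+j)$ and $r(s)\le CL^2(1+j)^2r(s_0)$. Moreover $\mathbb E(1+j)^3\le CL^3$ and $\iint rp_0\le Cm$.

## IV. CALCULATIONS

### A. Variance of the ambiguity function

The paths without jumps contribute $a_z=|\mathbb E\chi_{x_z}|^2$ to $p_z$. The remainder $v_z=p_z-a_z$ is the variance of $\chi_{x_z}$. Put $a^0_z=e^{-2z}p_0(k,s-kz)$. Separating $|k|z\le1$ from $|k|z>1$ and using (8), (9) and (13), we obtain
$$\int a_z\,dk\le Cme^{-cz\lambda(s)},\quad \int k^2a_z\,dk\le\frac{Cm}{(1+z)^2},\quad \int|a_z-a_z^0|\,dk\le Cm\,r(s)e^{-cz\lambda(s)}.\tag{15}$$

**Lemma 1.** *Uniformly in $(k,s)$, we have $v_L\le Cm\log L$ and $\int_0^Lv_z\,dz\le Cm\sqrt L$.*

*Proof.* The function $v$ solves (10) with source $\mathcal Ja_z$ and zero initial value. The operator in (10) is also the generator of the process with $\dot s=-k$. By (15),
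$$\mathcal Ja_z\le Cm\lambda e^{-cz\lambda}\le Cm/(1+z),$$
which gives the first claim.

Using $q^2\le2k^2+2(k+q)^2$, we also have $\mathcal Ja_z\le Cms^2[k^2e^{-czs^2}+(1+z)^{-2}]$ for $|s|\le1$. Therefore, for some constant $k_1$,
$$\int_0^\infty\mathcal Ja_z\,dz\le Cm\,\mu\,1_{|k|\le k_1}.$$
Let $\varphi=\sqrt{1+k^2}-\delta k\zeta(k)\arctan s$, where $\zeta\ge0$ is a smooth cutoff equal to one on $[-k_1,k_1]$. The jump term acting on $\sqrt{1+k^2}$ is non-negative, and is at least $c\lambda(s)$ for bounded $k$. The drift contributes $\delta k^2\zeta r$. For small $\delta$ it follows that
$$(-k\partial_s+\mathcal J-\lambda)\varphi\ge c\mu1_{|k|\le k_1}.$$
Dynkin's formula now gives $\int_0^Lv_z\,dz\le Cm(1+\mathbb E|k_L-k_0|)\le Cm\sqrt L$. ∎

We also need to know that the process spends little time near $s=0$. Let $\mathcal S$ denote convolution with $S$ in the variable $k$, and put $\kappa(k)=\min(L,1/|k|)$.

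**Lemma 2.** *There is an $h_0\in(0,1/2]$ with the following property. If $0\le h'(z)\le h(z)\le h_0$, the process with generator*
$$\mathcal L=k\partial_s+(1-h)(\mathcal J-\lambda)+h'(\mathcal S-1),$$
*started at $(k,s)$, satisfies $\mathbb E\int_0^Lr(s_z)\,dz\le C\kappa(k)$.*

The proof is given in the Appendix.

### B. The connected four-particle function

Write $-D=-2+\mathcal V_1+\mathcal V_2+\mathcal V_3$, where
$$\mathcal V_1=2R(s),\qquad\mathcal V_2=2R(u),\qquad\mathcal V_3=-R(s+u)-R(s-u),$$
and set $\mathcal V_0=0$. Let $\Gamma^j$ solve (12) with $-D$ replaced by $-2+\mathcal V_j$ and with the same initial value as $\Gamma$. The differences $\tilde\Gamma^j=\Gamma^j-\Gamma^0$ are the three ladder sums. Define the remainder
$$e=\Gamma-\Gamma^3-\tilde\Gamma^1-\tilde\Gamma^2.$$

**Lemma 3.** *We have $\tilde\Gamma^2(s,u)=\tilde\Gamma^1(u,s)$ and*
$$|\tilde\Gamma_z^1|\le Cm\,r(s)e^{-cz\lambda(s)},\qquad \|r(s)r(u)\Gamma^3_z\|+\|R\,\mathbb E\Psi_z\|^2\le Cme^{-cz},\tag{16}$$
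*where $R$ acts by multiplication in the relative time. Furthermore,*
$$\int_0^\infty\|D^{1/2}e_z\|^2dz\le Cm^2.$$

*Proof.* The symmetry is inherited from the initial value. The first bound follows from (15), since $\Gamma^1=\check a$ and $\Gamma^0=\check a^0$.

Regard $\psi_0(y)=\Psi_0(\cdot\,;y)$ as a function with values in $L^2(dt)$. It is band-limited, and $|\psi_0(y)|\le\sqrt m$. Let $\psi_z$ and $\psi_z^0$ be its evolutions under $i\partial_y^2-R$ and $i\partial_y^2$. Up to a unitary operator in $t$, we have $\mathbb E\Psi_z=e^{-z}\psi_z$. Also, $\Gamma_z^3$ is $e^{-2z}$ times the inner product of $\psi_z(s+u)$ and $\psi_z(s-u)$, and likewise for $\Gamma^0$ and $\psi^0$.

On band-limited functions, free propagation has a kernel of $L^1$ norm $O(1+z)$. Thus $|\psi_z^0(y)|\le C(1+z)\sqrt m$. Duhamel's formula gives
$$\|\psi_z-\psi_z^0\|\le C(1+z)^2e^{\theta z}\sqrt m,\qquad \theta=\sup(-R)\in[0,1).$$
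Expanding the inner product proves the second bound in (16). It also proves $\|(r(s)+r(u))\tilde\Gamma^3_z\|\le Cme^{-cz}$.

The function $e$ vanishes initially and solves (12) with source
$$\sum_{j=1}^3\sum_{l\ne j}\mathcal V_l\,\tilde\Gamma^j.$$
By Plancherel's theorem, $\|(\mathcal V_2+\mathcal V_3)(s,\cdot)\|\le C\lambda(s)$. The term $j=1$ therefore has norm at most
$$Cm\|\lambda re^{-cz\lambda}\|\le Cm(1+z)^{-5/4}.$$
The term $j=2$ is its mirror image, and the term $j=3$ decays exponentially. The norm of the source thus has integral $O(m)$. Since $i\partial_s\partial_u$ is skew-adjoint and $D\ge0$, the energy identity gives $\|e_z\|\le Cm$ and the stated integral bound. ∎

### C. Revealing most of the potential

Fix $\epsilon\in(0,1/2)$ and put $L_1=(1-\epsilon)L$. Split the noise into independent revealed and hidden parts,
$$dB=\sqrt{1-h}\,dB^\circ+\sqrt h\,dB^\bullet,\qquad h(z)=\begin{cases}1,&z\le L_1,\\ 4/(z-L_1+4/h_0),&z>L_1.\end{cases}$$
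The weight $w(z)=h(z)\exp(-\int_z^Lh)$ satisfies
$$\int_0^Lw\le1,\qquad\int_0^{L_1}w\le CL^{-4},\qquad w\le C/L.$$
Let $W_{z,z'}$ be the unitary propagator with the revealed potential alone, and set
$$M_z=e^{-\frac12\int_z^Lh}\,W_{z,L}x_z.$$
The Itô equation for $W_{0,z}^*x_z$ contains no $dB^\circ$. Consequently, given $B^\circ$, the process $M$ is a bounded martingale, with
$$M_L=x_L,\qquad\|M_0\|^2\le e^{-L_1}\|x\|^2,\qquad dM=-i\sqrt w\sum_aW_{z,L}\phi_ax_z\,dB_a^\bullet.$$
Put $\rho_z=x_zx_z^*$. The Hermitian and symmetric quadratic variations of $M$ are $A$ and $-A'$, where
$$A=\int_0^Lw\,W_{z,L}(R\rho_z)W_{z,L}^*\,dz,\qquad A'=\int_0^Lw\,W_{z,L}^{\otimes2}(R\Psi_z)\,dz.\tag{17}$$
Here again $R$ multiplies a kernel by $R(t-t')$.

**Proposition 4.** *We have*
$$\mathbb E\big\|A-\mathbb E[A|B^\circ]\big\|^2+\mathbb E\|A'\|^2\le CmL^{-3/2}\log L.$$

*Proof.* By (14), $\mathbb E\|R\rho_z\|^2=\mathbb E\|R\Psi_z\|^2\le CmL^5$. The range $z\le L_1$ therefore has mean-square norm $O(mL^{-3})$ and may be dropped. We expand the remaining squared norms as integrals over $L_1<z<z'<L$, writing $U=U_{z,z'}$ and $W=W_{z,z'}$.

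*The Hermitian part.* Let $\delta\rho_z=\rho_z-\mathbb E[\rho_z|B^\circ]$. We must bound
$$\mathbb E\langle R\,\delta\rho_{z'},W(R\,\delta\rho_z)W^*\rangle.$$
Here $\delta\rho_{z'}$ may be replaced by $U\delta\rho_zU^*$. Their difference depends only on $B^\circ$ and on hidden increments after $z$, and given these, $\delta\rho_z$ has mean zero.

The expression then equals $(2\pi)^{-1}\iint R(s)f$, where
$$f=\mathbb E\,\chi_{W(R\delta\rho_z)W^*}\,\overline{\chi_{U\delta\rho_zU^*}}.$$
The revealed noise acts on both factors and the hidden noise on only one. As in (10), $f$ therefore evolves under
$$-k\partial_s+(1-h)(\mathcal J-\lambda)-h\lambda/2.$$
Initially $|f|\le|R|v_z$. Discard the damping $h\lambda/2$ and apply Lemma 2 with $h'=0$. The double integral is at most
$$\frac C{L^2}\int_0^Ldz\iint r(s)\kappa(k)v_z\le CmL^{-3/2}\log L.$$
In the last step we used Lemma 1 for $|k|\le L^{10}$ and (14) for $|k|>L^{10}$.

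*The symmetric part.* By (16), we may replace $\Psi_z$ by $\delta\Psi_z=\Psi_z-\mathbb E\Psi_z$. As above, $\delta\Psi_{z'}$ may then be replaced by $U^{\otimes2}\delta\Psi_z$.

The correlation is again $(2\pi)^{-1}\iint R(s)f$. Now $\check f$ is defined as in (11), with first factor $W^{\otimes2}R\,\delta\Psi_z$ and second factor $U^{\otimes2}\delta\Psi_z$. Itô's formula gives
$$\partial_{z'}\check f=\big[i\partial_s\partial_u-(1-h)D-h(1+R(s-u))\big]\check f,\tag{18}$$
with initial value $\check f_z=R(s+u)(\Gamma_z-\Gamma_z^3)$.

In the variables $(k,s)$, multiplication by $R(s\pm u)$ has a kernel of modulus $S(q)$. The evolution (18) is therefore dominated by the process of Lemma 2 with $h'=h$. Similarly, the transform of $\Gamma^3$ is dominated by the density of the process with jump measure $2S(q)dq$. By (14), final values $|k|>L^{10}$ contribute only $O(mL^{-5})$.

Let $g_z(k,s)$ solve the adjoint of (18) backwards from $g_L=0$, with source $w(z)R(s)1_{|k|\le L^{10}}$. It remains to bound $\int_{L_1}^Lw|\langle g_z,f_z\rangle|\,dz$. We have
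$$|g_z|\le\frac{C\kappa(k)}L,\qquad \sup_z\|g_z\|^2+\int_{L_1}^L\|D^{1/2}\check g_z\|^2dz\le\frac{C\log L}L.\tag{19}$$
The first bound follows from Lemma 2. The second is the energy identity, using $1+R\ge0$, with the first bound inserted in the source term.

Choose a smooth $\zeta$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Split
$$R(s+u)=\Xi+\Xi',\qquad\Xi'=R(s+u)\zeta(s)\zeta(u).$$
Then $|\Xi|+|\partial_u^2\Xi|\le Cr(s)r(u)$, and
$$\check f_z=\Xi\,\Gamma_z+\Xi'e_z+\big[\Xi'(\tilde\Gamma_z^1+\tilde\Gamma_z^2)-\Xi\,\Gamma_z^3\big].$$
By (16), the bracket has norm $O(me^{-cL})$, so it is negligible.

On the support of $\Xi'$ we have $D\ge c$. By Lemma 3, (19) and Cauchy–Schwarz, the second term contributes at most $CmL^{-3/2}\sqrt{\log L}$.

Finally, multiplication by $\Xi$ is a convolution in $k$ with kernel bounded by $Cr(s)r(q)$. The first term thus contributes at most
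$$\frac C{L^2}\int_0^Ldz\iint r(s)\,(\kappa*r)(k)\,(a_z+v_z),\qquad \kappa*r\le C\Big(r(k)\log L+\frac1{1+|k|}\Big).$$
The part containing $v_z$ is estimated as before. For the other part, (15) gives $\iint ra_z\le Cm(1+z)^{-1/2}$. Both are $O(mL^{-3/2}\log L)$. ∎

## V. INFORMATION THEORY

### A. An entropy inequality

Eldan, Mikulincer and Zhai [12] used the concentration of a quadratic variation to prove entropic central limit theorems. Related bounds use Stein kernels [13]. The following version of that idea is suited to additive noise.

**Lemma 5.** *Let $X$ be independent of a family of Brownian motions. Let $M$ be a martingale in their joint filtration, with values in a real Hilbert space. Suppose that $M$ and its quadratic variation operator $[M]$ are bounded given $X$, and square integrable. If $Y=M_L+\xi$, with $\xi$ independent standard white noise, then for every fixed Hilbert–Schmidt operator $F$,*
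$$I(X;Y)\le\tfrac12\mathbb E\|M_0\|^2+\tfrac14\mathbb E\big\|[M]_L-F\big\|^2.\tag{20}$$

*Proof.* Mutual information is the supremum over finite-dimensional projections, and projections decrease the right side. We may therefore work in finite dimension.

First condition on $X$. Write $dM=\sum_ab_a\,dB_a$, and let $f_z(y)$ be the density of $Y$ given the past $\mathcal F_z$. For each $y$ this is a positive martingale, say $df=f\sum_a\alpha_a\,dB_a$. Itô's formula for $f\log f$ gives
$$H(Y)-H(\xi)=\tfrac12\,\mathbb E\int_0^Ldz\sum_a\int\alpha_a^2f_z\,dy,$$
where $H$ is differential entropy.

Since $\int f_z=1$ and $\int yf_z=M_z$, we have $\int\alpha_af_z=0$ and $\int y\alpha_af_z=b_a$. The covariance of $f_z$ is $1+K_z$, with $K_z=\operatorname{Cov}(M_L|\mathcal F_z)$. By Cauchy–Schwarz,
$$\int\alpha_a^2f_z\,dy\ge b_a^{\mathsf T}(1+K_z)^{-1}b_a.$$
Now $K_z=\mathbb E([M]_L|\mathcal F_z)-[M]_z$, and $K_L=0$. On positive semidefinite matrices, the Hessian of $\log\det(1+K)$ lies between $-\|\cdot\|^2$ and zero. Applying Itô's formula to this function, and restoring the dependence on $X$, we obtain
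$$H(Y|X)-H(\xi)\ge\tfrac12\mathbb E\log\det(1+K_0)-\tfrac14\mathbb E\big\|[M]_L-K_0\big\|^2.\tag{21}$$

Let $\bar K=\mathbb EK_0$. The Hessian bound also gives
$$\mathbb E\log\det(1+K_0)\ge\log\det(1+\bar K)-\tfrac12\mathbb E\|K_0-\bar K\|^2.$$
The Gaussian maximum-entropy bound gives
$$H(Y)-H(\xi)\le\tfrac12\log\det(1+\bar K)+\tfrac12\mathbb E\|M_0\|^2.$$
Together with (21), these prove (20) for $F=\bar K$, which minimizes its right side. ∎

### B. Upper bounds

Give the receiver $B^\circ$, together with a variable $\Theta$ that depends only on $X$ and on independent randomness. Conditionally on these, apply Lemma 5 to $\sqrt{2/N}\,\Pi M$. The real operator $v\mapsto Fv+F'\bar v$ has squared norm $2\|F\|^2+2\|F'\|^2$. Hence, for any $\tilde A$ determined by $(\Theta,B^\circ)$,
$$I(X;Y)\le I(X;\Theta)+\frac{PTe^{-L_1}}N+\frac{\mathbb E\|\Pi(A-\tilde A)\Pi\|^2+\mathbb E\|A'\|^2}{2N^2}.\tag{22}$$
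We next show that $A$ depends on the input essentially through its intensity alone.

Let $K=\operatorname{Cov}(x_{L_1}|X)$ and $x'=\mathbb E[x_{L_1}|X]$, and put $\Lambda(F)=\mathbb E[U_{L_1,L}FU_{L_1,L}^*|B^\circ]$ for fixed $F$. Then
$$\mathbb E[A|X,B^\circ]=\Lambda(K)+\big[\Lambda(x'x'^*)-M_0M_0^*\big].$$
The bracket is the conditional mean of the quadratic variation for the input $x'$ launched at $L_1$. Since $\int|x'|^4\le Cme^{-cL}$, (14) shows that its mean-square norm is $O(me^{-cL})$.

Choose $\delta\le1/2$ such that $\lambda(y)\ge(1-\epsilon)\sigma^2y^2$ for $|y|\le2\delta$. Let $\mathcal B=\{|s|\le\delta,\ |k|L_1\le\delta\}$. For a real function $\mathcal I$, define the Hermitian operator $K[\mathcal I]$ by
$$\chi_{K[\mathcal I]}(k,s+kL_1/2)=\hat{\mathcal I}(k)\,\mathcal G_{L_1}(k,s)\,1_{\mathcal B}.$$
The corresponding expression for $K$ is $\chi_X(k,s-kL_1/2)(\mathcal G_{L_1}-e^{-L_1})$. By (8), (9) and (13), its part outside $\mathcal B$ has squared norm $O(me^{-cL})$.

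On $\mathcal B$ we may drop $e^{-L_1}$ at the same cost. We then replace $\chi_X(k,s-kL_1/2)$ by $\chi_X(k,0)$, which is the Fourier transform of $|X|^2$. The derivative bound in (13) and the inequality $(s^2+k^2L^2)\mathcal G_{L_1}^2\le CL^{-1}e^{-cLs^2}$, valid on $\mathcal B$, give
$$\big\|K-K[|X|^2]\big\|^2\le CmL^{-3/2}.\tag{23}$$
A Gaussian integral over $s$ also gives
$$\|K[\mathcal I]\|^2\le\|\mathcal I\|_{\mathcal H}^2:=\int\frac{dk}{2\pi}\mathcal H(k)|\hat{\mathcal I}(k)|^2,\qquad \mathcal H(k)=\frac{\sqrt\pi\,e^{-(1-\epsilon)^4\tau_L^2k^2}}{(1-\epsilon)\sigma\sqrt L}.\tag{24}$$

To account for the filter, note that for Hermitian $F$, Jensen's inequality gives
$$\mathbb E\|\Pi\Lambda(F)\Pi\|^2\le\operatorname{tr}\big(F^2\,\mathbb E\,U_{L_1,L}^*\Pi U_{L_1,L}\big)\le\varpi\|F\|^2,\qquad\varpi=\min(1,C\Omega/\sqrt L).$$
Indeed, the averaged projection is the Fourier multiplier $\mathbb P(|\omega+\omega'|\le\Omega)$, where $\omega'$ has characteristic function $e^{-\epsilon L\lambda(s)/2}$. Esseen's concentration inequality bounds the probability of any unit interval by $C\int_{-1}^1e^{-\epsilon L\lambda/2}ds\le C/\sqrt L$.

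Now take $\tilde A=\Lambda(K[\tilde{\mathcal I}])$, where $\tilde{\mathcal I}$ is any estimate of the intensity based on $\Theta$. Proposition 4, (22)–(24) and $\mathbb Em\le QT$ yield
$$I(X;Y)\le I(X;\Theta)+\frac{(1+\epsilon)\varpi}{2N^2}\,\mathbb E\big\||X|^2-\tilde{\mathcal I}\big\|^2_{\mathcal H}+CT\Big(\frac{\log L}{N^2L^{3/2}}+\frac{e^{-L/2}}N\Big).\tag{25}$$

*Upper bound in Theorem 2.* Take $\Theta$ constant and $\tilde{\mathcal I}=0$. The middle term of (25) is at most $(1+\epsilon)\mathcal H(0)QT/2N^2$, and the last term is of smaller order. Let $L\to\infty$ and then $\epsilon\to0$.

*Upper bound in Theorem 1.* Put $\mathcal I=|X|^21_{[0,T]}$ and $b=\varpi\log L$. By (3), replacing $|X|^2$ by $\mathcal I$ in (25) costs $o(T)$. Let $\Theta$ be $\sqrt{b\mathcal H}\,\mathcal I$ plus standard real white noise, with $\mathcal H$ acting as a Fourier multiplier. Let $\tilde{\mathcal I}=\mathbb E[\mathcal I|\Theta]$.

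Denote the eigenvalues of the covariance of $\sqrt{b\mathcal H}\,\mathcal I$ by $\nu_j$, and put $J=\frac12\sum\log(1+\nu_j)$. The Gaussian entropy bound and linear estimation give
$$I(X;\Theta)\le J,\qquad b\,\mathbb E\|\mathcal I-\tilde{\mathcal I}\|_{\mathcal H}^2\le\sum\frac{\nu_j}{1+\nu_j}\le2J.$$
The first two terms of (25) therefore total at most $(1+C/\log L)J+o(T)$.

For positive trace-class operators, $\det(1+F^{1/2}F'F^{1/2})\le\det(1+F)\det(1+F')$. The covariance of $\mathcal I$ has trace at most $QT$. Consequently
$$2J\le QTL^{-3/2}+\log\det(1+bL^{3/2}\mathcal H_T),$$
where $\mathcal H_T$ is the compression of $\mathcal H$ to $[0,T]$.

The Kac–Murdock–Szegő theorem [14] states that $T^{-1}\log\det(1+f_T)\to\int\log(1+f)\,dk/2\pi$ for a bounded, integrable, even symbol $f\ge0$. Since $bL^{3/2}\mathcal H(0)\le C\Sigma\log L$,
$$\limsup_{T\to\infty}\frac JT\le\int\frac{dk}{4\pi}\log\big(1+C\Sigma\log L\;e^{-(1-\epsilon)^4\tau_L^2k^2}\big)=\frac{(1+o(1))(\log\Sigma)^{3/2}}{3\pi(1-\epsilon)^2\tau_L}.$$
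As $\log\Sigma$ is comparable to $\log L$, the last term of (25) is smaller by a factor $O((\log L)^{-1/2})$. Letting $\epsilon\to0$ completes the upper bound.

### C. Lower bounds

Divide $[0,T]$ into $n$ slots of length $t_0$. We may take $n$ odd, since a bounded amount of unused time does not affect the rate. Let $\mathcal I(t)=X_j$ on slot $j$, and zero elsewhere, where the symbols $X_j\ge0$ are bounded, independent and identically distributed.

Transmit $X=\phi*\sqrt{\mathcal I}$, where $\phi\ge0$ is a Schwartz function of integral one with spectrum in the allowed band. For large $T$ this satisfies (3), provided $\mathbb EX_j\le P$ and $\mathbb EX_j^2\le Q$. The difference $d_s(t)=X(t+s/2)X(t-s/2)-\mathcal I(t)$ obeys
$$|d_s|+|\partial_sd_s|\le C(1+s^2)\,r\big(\operatorname{dist}(t,\text{slot edges})\big).\tag{26}$$

The receiver undoes free propagation over the distance $L/2$, a device known to reduce Gordon–Haus jitter [15]. It applies an even filter $0\le\mathsf F(\omega)\le1$ supported in $|\omega|\le\Omega$, detects the intensity, and subtracts the mean noise intensity. Call the result $Z(t)$, and let $Z_0$ be the intensity of the filtered signal alone. Then
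$$\hat Z_0(k)=\int\gamma_k(s)\chi_{x_L}(k,s+\tfrac{kL}2)\,ds,\qquad\gamma_k(s)=\int\frac{d\omega}{2\pi}\mathsf F(\omega+\tfrac k2)\mathsf F(\omega-\tfrac k2)e^{-i\omega s}.$$
By (7) and Lemma 1,
$$\mathbb E[\hat Z_0(k)|X]=\Phi(k)\hat{\mathcal I}(k)+b(k),\qquad\operatorname{Var}(\hat Z_0(k)|X)\le C\|\gamma_k\|_1^2\,T\log L.\tag{27}$$
Here the gain is $\Phi(k)=\int\gamma_k\mathcal G_L\,ds$, and the bias is $b(k)=\int\gamma_k\mathcal G_L\,\hat d_{s-kL/2}(k)\,ds$.

*Lower bound in Theorem 1.* Let $X_j$ be uniform on a fixed small interval. Choose
$$t_0=\frac{\pi\tau_L}{\sqrt{\log\Sigma}},\qquad\mathsf F(\omega)=\mathsf F_0(\omega/\Omega_1),\qquad\Omega_1=\min\Big(\Omega,\frac{\sqrt L}{\log L}\Big),$$
where $\mathsf F_0$ is a smooth bump supported in $[-1,1]$. Consider the $n$ frequencies $k\in(2\pi/T)\mathbb Z$ with $|k|<\pi/t_0$. For large $L$, they satisfy $|k|L\le1$.

At these frequencies $|\gamma_k(s)|\le C\Omega_1(1+\Omega_1|s|)^{-4}$. For $|s|\le c/\Omega_1$ we have $\gamma_k(s)\ge c\Omega_1$, and outside this interval $\mathcal G_L\le e^{-c\log^2L}$. Thus (8) gives
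$$\Phi(k)\ge c\,\Omega_1L^{-1/2}e^{-k^2\tau_L^2/2}.$$

The receiver computes $\int_{-T}^{2T}e^{-ikt}Z\,dt$. Averaged over these frequencies, its mean-square difference from $\Phi\hat{\mathcal I}$ is at most $CT\Omega_1\log L$. There are four contributions:

- The fluctuation of $\hat Z_0$ contributes $CT\log L$, by (27).
- The signal–noise and noise–noise beats contribute $CT$ and $CT\Omega_1$.
- The bias contributes $CT$. Indeed, Parseval's identity for the periodization of $d_s$, together with (26) and the Sobolev inequality, gives $\sum_k\sup_{|y|\le1}|\hat d_{s+y}(k)|^2\le C(1+s^2)^2nT$.
- The signal energy outside $[-T,2T]$ is at most $CT$. Its mean tends to zero as $T\to\infty$, because the shifts described after (7) have all moments finite. Its mean square is therefore $o(T)$.

Now $\hat{\mathcal I}(k)$ is the unitary discrete Fourier coefficient of $(X_j)$, multiplied by a known factor of modulus at least $2t_0\sqrt n/\pi$. These coefficients can hence be estimated with mean-square errors $\varepsilon_k$ satisfying
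$$\frac1n\sum_ke^{-k^2\tau_L^2}\varepsilon_k\le\frac{CL\log L}{\Omega_1t_0}\le\frac{C(\log L)^3}\Sigma.$$
The Gaussian entropy bound gives $I(X;Y)\ge nH(X_1)-\frac12\sum_k\log(2\pi e\,\varepsilon_k)$. The average of $k^2\tau_L^2$ tends to $\frac13\log\Sigma$. By Jensen's inequality,
$$\liminf_{T\to\infty}\frac{I(X;Y)}T\ge\frac1{t_0}\Big(\frac13\log\Sigma-O(\log\log L)\Big).$$
This proves Theorem 1. ∎

*Lower bound in Theorem 2.* Let $X_j=\sqrt{Q/\delta}$ with small probability $\delta$, and $X_j=0$ otherwise. Its variance is $Q'=(1-\delta)Q$. Choose $t_0=L^{7/4}$ and $\mathsf F^2=e^{-\omega^2/2\sigma^2L}$.

Then $\gamma_k$ is $e^{-k^2/8\sigma^2L}$ times a Gaussian density of variance $1/\sigma^2L$. Hence $0\le\Phi\le1$, and $\Phi\to2^{-1/2}$ uniformly on $|k|\le L^{-13/8}$. This band carries all but $o(T)$ of $\|\mathcal I\|^2$. Also $\int|b|^2dk=o(T)$, by (26) for $|k|\le1/L$ and by (8) and (13) elsewhere. Here $o(\cdot)$ refers to $L\to\infty$, uniformly in $n$.

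By (27) and Plancherel's theorem, the integral of $Z$ over slot $j$ has the form
$$Z_j=t_0X_j/\sqrt2+b_j+\xi_j'+\xi_j''.$$
The bias $b_j$ has mean square $o(t_0^2)$ on average over $j$. The term $\xi_j'$ collects the speckle and the signal–noise beat. It is centered given $X$, and its average mean square is $O(t_0^2\sqrt L\log L+Nt_0)$.

The noise–noise term $\xi_j''$ is a centered Gaussian quadratic form, independent of $X$. It satisfies
$$\varsigma^2:=\mathbb E\xi_j''^2\sim t_0N^2\int\mathsf F^4\frac{d\omega}{2\pi}=\frac{t_0N^2\sigma\sqrt L}{2\sqrt\pi},\qquad\mathbb E\xi_j''^4\le C\varsigma^4.$$
All other terms in $Z_j$ have average mean square $o(\varsigma^2)$.

Let $\psi(y)=\log\mathbb Ee^{y(X_j-\mathbb EX_j)}$, so that $\psi(y)\le\frac12Q'y^2+C\min(y^2,|y|^3)$. Independence of the symbols and the variational formula for relative entropy give
$$I(X;Y)\ge\sum_jI(X_j;Z_j)\ge\sum_j\big[\theta\operatorname{Cov}(X_j,Z_j)-\mathbb E\psi(\theta Z_j)\big].$$
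Take $\theta=t_0/(\sqrt2\,\varsigma^2)$. Since $\theta\varsigma\to0$, the right side is at least $(1-o(1))\,nQ't_0^2/4\varsigma^2$. Divide by $T=nt_0$ and let $\delta\to0$. This proves Theorem 2. ∎

## VI. CONCLUSIONS

For the model (1)–(3), the super-diffusive jitter found in [3] limits every coding and detection scheme. The exponentially small bound of [2] does not describe the long-distance capacity, and coherent detection gains nothing at leading order. The input used for Theorem 1 is bounded, so that theorem also holds when a peak-power constraint is added.

For the unfiltered receiver, both theorems can be written in terms of the two-particle Green's function. In our rescaled units,
$$\mathcal C\sim\sup_{\mathsf p\ge0,\ \int\mathsf p\,dk/2\pi\le Q}\ \int\frac{dk}{4\pi}\log\Big(1+\frac{\mathsf p(k)}{N^2}\int|\mathcal G_L(k,s)-e^{-L}|^2ds\Big).$$
To check this, bound the inner integral above by $\mathcal H(k)+Ce^{-cL}$ and below by means of (8), and take $\mathsf p$ flat on $|k|\le\pi/t_0$ for the lower estimate. This gives an expression of the kind sought in [3], in the two limits considered here.

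We have not determined the capacity under an average-power constraint alone, because the error in Proposition 4 is quartic in the input. Self-phase modulation, four-wave mixing and in-line dispersion management lie outside the model.

## APPENDIX: PROOF OF LEMMA 2

It suffices to construct $G$ with $0\le G\le C/|k|$ and $\mathcal LG\le-cr$ for $k\ne0$, uniformly in $h$ and $h'$. Dynkin's formula then gives the bound $C/|k|$, while the bound $L$ is trivial. The construction has three steps.

*Far from the origin.* Let $\varrho=(k^6+s^2)^{1/6}$, and assign degrees $1$ and $3$ to $k$ and $s$. Kolmogorov's kernel
$$\pi_z=z^{-2}\exp\big[-\sigma^{-2}(k^2/z+3ks/z^2+3s^2/z^3)\big]$$
solves $\partial_z\pi=(k\partial_s+\sigma^2\partial_k^2)\pi$. The function $G_0=\int_0^\infty z^{1/2}\pi_z\,dz$ is positive, smooth away from the origin and homogeneous of degree $-1$. Integration by parts gives
$$(k\partial_s+\sigma^2\partial_k^2)G_0=-\tfrac12\int_0^\infty z^{-1/2}\pi_z\,dz\le-c\varrho^{-3}.$$
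Put $G_1=bG_0-k^5\varrho^{-6}\arctan s$. For large $b$, this is comparable to $\varrho^{-1}$. For large $\varrho$, the drift acting on its second term gives $-r+O(\varrho^{-3})$.

The jumps are bounded and symmetric, with diffusivity $(1-h)(\sigma^2+R''(s))+h'\sigma^2/2$. Taylor expansion therefore gives, for large $\varrho$,
$$\mathcal LG_1\le-r+\big[C-cb+Cb(r+h_0+\varrho^{-1})\big]\varrho^{-3}.$$
Choose $b$ large and then $h_0$ small. Then $\mathcal LG_1\le-r/2$ for $\varrho\ge\varrho_0$, with $\varrho_0$ sufficiently large.

Take $\delta$ so small that $G_1<\delta$ implies $\varrho\ge\varrho_0$. Let $\vartheta$ be smooth, concave and non-decreasing, equal to the identity on $[0,\delta/2]$ and constant above $\delta$. Put $G_2=\vartheta(G_1)$. Where $G_1\ge\delta$, the function $G_2$ is maximal. Elsewhere $\mathcal LG_2\le\vartheta'(G_1)\mathcal LG_1$. Hence $\mathcal LG_2\le0$ everywhere, and $\mathcal LG_2\le-r/2$ outside a compact set $\mathcal D$.

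*On the compact set.* Direct calculation gives
$$\mathcal L(k^2+ks)=k^2+2(1-h)(\sigma^2+R''(s))+h'\sigma^2\ge c\mu.$$
Take a smooth, non-negative, compactly supported function that equals $\text{const}-k^2-ks$ within one jump of $\mathcal D$. Add to it a large multiple of $G_2$. The result $G_3$ satisfies $0\le G_3\le C/|k|$ and $\mathcal LG_3\le-c\mu r$.

*Near the origin.* Define
$$\psi(k,s)=\int_0^\infty\exp\Big[-c_0\int_0^z(s+kz')^2dz'\Big]dz.$$
Then $k\partial_s\psi=c_0s^2\psi-1$ and $\psi\le C|k|^{-2/3}$. Let $\zeta\ge0$ be a smooth cutoff equal to one on the unit disc, and choose $c_0$ so that $c_0s^2\le\lambda(s)/2$ on its support.

The loss term $-(1-h)\lambda\zeta\psi$ absorbs $c_0s^2\zeta\psi$. Since $|k|^{-2/3}$ is locally integrable, $\mathcal J(\zeta\psi)\le Cs^2$ and $\mathcal S(\zeta\psi)\le C$. The term $k\psi\,\partial_s\zeta$ is bounded and vanishes on the unit disc. Thus, for some compact set $\mathcal D'$,
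$$\mathcal L(\zeta\psi)\le-\zeta+C(\mu+h_0)1_{\mathcal D'}.$$
Decrease $h_0$ until $Ch_0\le1/2$. Then $G=\zeta\psi+b'G_3$ has the required properties for large $b'$. ∎
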